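# Stability versus Acceleration: Oracle Lower Bounds and Momentum Schedules for Smooth Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform stability is a standard tool for bounding the generalization error of gradient methods. On smooth convex losses with $n$ examples, $T$ steps of gradient descent give optimization error $O(1/T)$ and stability $O(T/n)$. Error $O(1/T^2)$ together with stability $O(T^2/n)$ has been obtained only up to logarithmic factors. In this work we show that no full-batch first-order method attains both bounds without such factors, even if it is adaptive and randomized. For large $n$ we determine the whole trade-off: the best error compatible with stability $\Gamma/n$ is $\Theta(1/(T\min\{T,\log(\Gamma/T)\}))$. A method whose stability is polynomial in $T$ therefore improves on gradient descent by at most a factor $\log T$ in this regime.

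## 1 Introduction

Stability arguments have been central to learning theory since Bousquet and Elisseeff (2002) showed that an algorithm generalizes if replacing one training example barely changes its loss. Hardt et al. (2016) applied this approach to gradient methods. For smooth convex losses, their argument shows that gradient descent has optimization error $\varepsilon$ and stability $\gamma$ satisfying

$$\varepsilon=O(1/T),\qquad \gamma=O(T/n).$$

Momentum improves the error to the optimal $O(1/T^2)$ (Nesterov, 1983), so it is natural to ask how much stability this improvement costs.

In this work we prove a lower bound on that cost for every algorithm that accesses the empirical risk through its values and gradients. For large $n$ the bound is matched by gradient descent with occasional momentum steps.

Chen et al. (2018) began the study of this trade-off. They observed that the sum of optimization error and stability is bounded below by the statistical minimax rate, which identifies $T^2/n$ as the stability to aim for at error $1/T^2$. They proved that Nesterov's method has this stability on quadratics, and conjectured the same for all smooth convex losses. Attia and Koren (2021) disproved the conjecture, showing that Nesterov's method has

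$$\gamma=\Omega\left(\min\{1,e^{cT}/n\}\right).$$

This left open whether another method could combine error $O(1/T^2)$ with stability $O(T^2/n)$. Stability bounds for particular stochastic momentum methods are given by Ramezani-Kebrya et al. (2024) and Lei et al. (2026).

The closest work to ours is that of Attia and Koren (2022). Using a reduction based on regularization, they obtain

$$\varepsilon=\tilde O(1/T^2),\qquad \gamma=O(T^2/n),$$

which answers the question up to logarithmic factors. Zhang et al. (2023) use regularization in a similar way to combine acceleration with reproducibility. We show that a logarithm of the sample size is unavoidable. Moreover, a method whose error bound does not depend on $n$, and whose stability is $O(T^2/n)$, cannot have error better than $1/(T\log T)$.

Two other lower bounds are related. Devolder et al. (2014) show that acceleration forces polynomial accumulation of oracle errors, whereas our oracle is exact. Amir et al. (2021) prove generalization lower bounds in the same full-batch model as ours, for non-smooth losses. To our knowledge, no super-polynomial instability bound was known for general first-order methods on smooth convex losses.

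## 2 The stability of first-order methods

We consider losses $\ell(\cdot\,;z):\mathbb R^d\to\mathbb R$ that are convex, $1$-Lipschitz and $1$-smooth, where $L$-smooth means having an $L$-Lipschitz gradient. A sample $S=(z_1,\dots,z_n)$ defines the empirical risk

$$F_S(x)=\frac1n\sum_{i=1}^n\ell(x;z_i).$$

We only consider samples for which $F_S$ has a minimizer in the unit ball.

A *$T$-query algorithm* $A$ adaptively chooses $T\ge1$ points of $\mathbb R^d$, receives $F_S$ and $\nabla F_S$ at each, and outputs a point $A(S)$. It may use arbitrary measurable rules and internal randomness, and it may depend on $T$, $n$ and $d$. It has no other access to $\ell$ or $S$. For a given $n$, it has *error* $\varepsilon$ and *stability* $\gamma$ if

$$\mathbb E F_S(A(S))-\min F_S\le\varepsilon,\qquad \left|\mathbb E\,\ell(A(S);z)-\mathbb E\,\ell(A(S');z)\right|\le\gamma$$

for every dimension, every loss, every $z$, and all samples $S,S'$ that differ in one example. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

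Our upper bound uses momentum sparingly. Let $\mathrm{GD}_H(y)$ be the result of $H$ gradient steps of size $1$ on $F_S$, starting from $y$. Set $x_0=v_0=0$ and $c_k=2/(k+2)$, and iterate

$$
\begin{aligned}
y_k&=(1-c_k)x_k+c_kv_k,\\
x_{k+1}&=\mathrm{GD}_H(y_k),\\
v_{k+1}&=v_k+(x_{k+1}-y_k)/c_k .
\end{aligned}\tag{1}
$$

**Theorem 1.** *The iterate $x_M$ of (1) uses $MH$ queries, and has*

$$\varepsilon\le\frac{2}{H(M+1)^2},\qquad \gamma\le\frac{(3^M-1)H}{n}.$$

The case $M=1$ is gradient descent, and the case $H=1$ is Nesterov's method. Placing momentum around an inner loop is a known idea (Güler, 1992; Wang et al., 2020), and accelerated rates for it appear in Khaled et al. (2025). We give the short proof in Appendix A. Our contribution is to show that, for large $n$, no algorithm has a better trade-off.

## 3 Lower bound analysis

Our main result is the following.

**Theorem 2.** *If a $T$-query algorithm has error $\varepsilon>0$ and stability $\gamma$ on samples of size $n$, then $1/\varepsilon\le CT^2$ and*

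$$\frac1\varepsilon\le C\left(T+\frac{T^2}{\log(2+n\varepsilon)}\right)\log(2+n\varepsilon\gamma).\tag{2}$$

The first inequality is the classical oracle bound, which we recover along the way. The proof of (2) is in Appendices B–D and has three parts.

1. We start from the chain quadratic of Nesterov (2004), on which each query reveals one new coordinate. We place two mirror images of the chain inside one smooth convex function. Their first coordinates are so close that a single example decides which chain the algorithm follows. Their later coordinates drift apart.
2. After a random rotation the two samples are indistinguishable, so the two outputs are mirror images in distribution. Stability then forces the mean output to lie close to the mirror.
3. We choose the drift so that distance to the mirror measures the cosine transform of the output at complex frequencies. Accuracy forces this transform to have a narrow peak on the real line. An estimate for analytic functions limits how narrow that peak can be.

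The bound covers restarts, line searches, long steps, conjugate gradient and quasi-Newton methods, and added noise. Queries need not be bounded or lie in the span of past gradients. The dimension is allowed to be large, as is usual for oracle bounds. The theorem does not cover methods that query individual examples.

## 4 Insight #1: Every accelerated method is unstable

The exponential growth found by Attia and Koren (2021) is forced by the convergence rate alone.

**Corollary 1.** *For every $b\ge1$ there is $c_b>0$ with the following property. If $T$ and $n/T^2$ are sufficiently large in terms of $b$, then every $T$-query algorithm with error $b/T^2$ has*

$$\gamma\ge\frac{T^2}{2bn}\min\left\{e^{c_bT},\ \left(n/T^2\right)^{c_b}\right\}.$$

*Proof.* Substituting $\varepsilon=b/T^2$ in (2) gives

$$\log(2+bn\gamma/T^2)\ge c_b\min\{T,\log(n/T^2)\}.$$

Once the right side exceeds $\log4$, exponentiating gives the claim. ∎

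In particular, no algorithm has error $O(1/T^2)$ and stability $O(T^2/n)$.

Partial acceleration is also costly. If $n\ge e^T$, then $\varepsilon\ge c/T^2$ gives $\log(2+n\varepsilon)\ge cT$, and (2) becomes

$$\log(2+n\varepsilon\gamma)\ge\frac{c}{\varepsilon T}.\tag{3}$$

For such $n$ and large $T$, any rate $O(T^{-1-\alpha})$ with $\alpha>0$ forces $\gamma\ge\exp(\Omega(T^\alpha))/n$. This applies, for example, to the silver step sizes of Altschuler and Parrilo (2023), which use no momentum.

## 5 Insight #2: Let the stability budget set the number of momentum steps

Stability bounds are usually stated in the form $\Gamma/n$, with $\Gamma$ depending only on $T$. For bounds of this form, Theorems 1 and 2 match.

**Corollary 2.** *Let $\Gamma\ge3T$ and $n\ge e^T$. The optimal error of a $T$-query algorithm with stability $\Gamma/n$ is*

$$\Theta\left(\frac1{T\min\{T,\log(\Gamma/T)\}}\right).$$

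*The upper bound holds for every $n$.*

*Proof.* Take $M=\min\{T,\lfloor\log_3(\Gamma/T)\rfloor\}$ and $H=\lfloor T/M\rfloor$ in Theorem 1. Then $\gamma\le\Gamma/n$ and $\varepsilon\le4/(MT)$.

For the lower bound we may assume $\varepsilon\le1/T$. Then $n\varepsilon\gamma\le\Gamma/T$, so (3) gives $\varepsilon\ge c/(T\log(\Gamma/T))$. We also have $\varepsilon\ge c/T^2$. ∎

Some cases are shown below.

| Stability | Optimal error | Momentum steps in (1) |
|---|---|---|
| $3T/n$ | $\Theta(1/T)$ | none beyond gradient descent |
| $T^s/n$, with $s>1$ fixed | $\Theta(1/(T\log T))$ | $\Theta(\log T)$ |
| $\exp(T^\alpha)/n$, with $0<\alpha\le1$ fixed | $\Theta(1/T^{1+\alpha})$ | $\Theta(T^\alpha)$ |

Thus gradient descent is optimal, up to a constant, among methods that are as stable as it is for all $n$.

## 6 Insight #3: The logarithm of the sample size cannot be removed

When $n$ is smaller, there is a second way to be stable. One can regularize, and then optimize so accurately that the output inherits the stability of the regularized minimizer. The required accuracy depends on $n$, and some such dependence is necessary for every algorithm.

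**Corollary 3.** *Let $\varepsilon\le1/2$ and $n\ge\varepsilon^{-2}$. The least number $T^*$ of queries giving error $\varepsilon$ and stability $4/(n\varepsilon)$ satisfies*

$$c\min\left\{\frac1\varepsilon,\sqrt{\frac{\log n}{\varepsilon}}\right\}\le T^*\le C\min\left\{\frac1\varepsilon,\frac{\log n}{\sqrt\varepsilon}\right\}.$$

*Proof.* Here $n\varepsilon\gamma=4$ and $n\varepsilon\ge\sqrt n$, so (2) gives $1/\varepsilon\le C(T+T^2/\log n)$. This is the lower bound. The first upper bound is Theorem 1 with $M=1$ and $H=\lceil1/(2\varepsilon)\rceil$. The second is the standard regularization argument, recalled in Appendix E. ∎

The obstruction already appears at the sample sizes relevant to learning. To certify excess risk $O(1/\sqrt n)$ by adding optimization error and stability, both terms must be $O(1/\sqrt n)$. By (2), this takes $\Omega(n^{1/4}\sqrt{\log n})$ queries, although $O(n^{1/4})$ suffice for optimization alone.

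## Conclusion

Acceleration has a cost in uniform stability that no full-batch first-order method can avoid. For large samples we determine this cost up to constant factors in the error, and gradient descent with occasional momentum is optimal. For smaller samples we show that a logarithmic overhead is necessary. We do not determine its exact power: the bounds in Corollary 3 differ by a factor of up to $\sqrt{\log n}$.

## Appendix A. Gradient descent with occasional momentum

*Proof of Theorem 1.* Write $F=F_S$. A gradient step $x^+=x-\nabla F(x)$ does not increase $F$, and satisfies $2(F(x^+)-F(u))\le\|x-u\|^2-\|x^+-u\|^2$ for every $u$. Summing over $H$ steps gives

$$2H\left(F(x_{k+1})-F(u)\right)\le\|y_k-u\|^2-\|x_{k+1}-u\|^2.$$

Let $x_*$ be a minimizer in the unit ball, let $E_k=F(x_k)-F(x_*)$, and take $u=(1-c_k)x_k+c_kx_*$. Since $x_{k+1}=(1-c_k)x_k+c_kv_{k+1}$, convexity gives

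$$\frac{2H}{c_k^2}\left(E_{k+1}-(1-c_k)E_k\right)\le\|v_k-x_*\|^2-\|v_{k+1}-x_*\|^2.$$

We have $c_0=1$ and $(1-c_k)/c_k^2\le1/c_{k-1}^2$ for $k\geq1$. Telescoping yields $E_M\le c_{M-1}^2/(2H)$, which is the error bound.

For neighboring samples, $\|\nabla F_S-\nabla F_{S'}\|\le2/n$ everywhere. Gradient steps are non-expansive, so each inner loop increases the distance between the two runs by at most $2H/n$. Also, $y_k=x_k+\frac{k-1}{k+2}(x_k-x_{k-1})$ for $k\ge1$. Hence $d_k=\max_{j\le k}\|x_j-x_j'\|$ satisfies $d_0=0$ and $d_{k+1}\le3d_k+2H/n$. This gives $d_M\le(3^M-1)H/n$, and the loss is $1$-Lipschitz. ∎

## Appendix B. Lemmas

The first lemma is the interpolation theorem of Taylor et al. (2017), in the form for arbitrary sets due to Azagra and Mudarra (2017). We include the proof because we need it to preserve a symmetry.

**Lemma 1.** *Let $(x_i,f_i,g_i)$ be a nonempty family of triples in $\mathbb R^d\times\mathbb R\times\mathbb R^d$ such that, for all $i,j$,*

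$$f_i-f_j-\langle g_j,x_i-x_j\rangle-\tfrac12\|g_i-g_j\|^2\ge0.\tag{4}$$

*Then some convex $1$-smooth $f$ has $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$. If the family is invariant under $(x,f,g)\mapsto(Rx,f,Rg)$ for an orthogonal map $R$, we can take $f\circ R=f$.*

*Proof.* Define

$$h(u)=\sup_j\left\{f_j-\tfrac12\|g_j\|^2+\langle g_j,u-x_j+g_j\rangle\right\}.$$

Condition (4) says that at $u=x_i-g_i$ the supremum is attained by $j=i$. So $h$ is proper, closed and convex, with $h(x_i-g_i)=f_i-\frac12\|g_i\|^2$ and $g_i\in\partial h(x_i-g_i)$. Its Moreau envelope $f(x)=\min_u\{h(u)+\frac12\|x-u\|^2\}$ has all the stated properties. ∎

For $\eta>0$, write $\psi_\eta(s)=\frac12(|s|-\eta)_+^2$.

**Lemma 2.** *Let $f$ be convex and $1$-smooth, with $f(0)=0$ and $\nabla f(0)=0$, and let $\xi>0$. Then $g=\psi_\xi(\sqrt{2f})$ is convex and $2$-smooth. It satisfies $0\le g\le f$, and both $g$ and $\nabla g$ vanish when $\|x\|\le\xi$.*

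*Proof.* We have $0\le2f(x)\le\|x\|^2$ and $\|\nabla f\|^2\le2f$, so $\sqrt{2f}$ is $1$-Lipschitz. Put $\sigma(u)=(1-\xi/u)_+$, with $\sigma(0)=0$. The derivative of $v\mapsto\psi_\xi(\sqrt{2v})$ is $\sigma(\sqrt{2v})$, which is non-decreasing and lies in $[0,1]$. This proves every claim except smoothness.

Suppose $u=\sqrt{2f(x)}\le u'=\sqrt{2f(y)}$. Since $s\sigma'(s)\le1$ for almost every $s$,

$$\|\nabla g(x)-\nabla g(y)\|\le\sigma(u')\|x-y\|+(\sigma(u')-\sigma(u))u\le\|x-y\|+u'-u\le2\|x-y\|.$$

∎

Fix a $C^\infty$ function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,3]$ and $0$ on $[4,\infty)$. Let $r(s)=\int_0^s\min\{(u-2)_+,3\}\,du$. Note that $r=0$ on $[0,2]$, and $r(s)\ge s/6$ for $s\ge3$.

**Lemma 3.** *There are absolute constants $C_r,C_0\ge1$ with the following property. In any dimension, if $g$ is convex and $2$-smooth, with $g(0)=0$ and $\|\nabla g(0)\|\le2$, then*

$$x\mapsto\chi(\|x\|)g(x)+C_r\,r(\|x\|)$$

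*is convex, $C_0$-Lipschitz and $C_0$-smooth.*

*Proof.* On the ball of radius $4$, both $g$ and $\nabla g$ are bounded by absolute constants. So are the gradient and the Hessian operator norm of $\chi(\|x\|)$. The first summand is therefore $C$-Lipschitz and $C$-smooth. It is convex on $\{\|x\|<3\}$ and zero on $\{\|x\|>4\}$.

The function $r(\|x\|)$ is convex, $3$-Lipschitz and $1$-smooth. On $\{5/2<\|x\|<5\}$ its Hessian has eigenvalues $1$ and $1-2/\|x\|\ge1/5$. For $C_r\ge5C$ the sum is locally convex everywhere, and hence convex. ∎

The last lemma is a local version of the classical Bernstein and Nikolskii inequalities.

**Lemma 4.** *Let $h$ be analytic near the closed unit disc, with $|h|\le h_{\max}$ on that disc. For every integer $k\ge1$ and every complex $\zeta$ with $|\zeta|\le1/4$,*

$$|h(\zeta)|\le5\sqrt k\,e^{3k|\zeta|}\left(\|h\|_{L^2[-1/2,1/2]}+2^{-k}h_{\max}\right).$$

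*Proof.* Let $P$ be the Taylor polynomial of $h$ of degree $k-1$. Cauchy's estimate gives $|h-P|\le2^{1-k}h_{\max}$ on the disc of radius $1/2$. Expand $P(v/2)=\sum_{j<k}b_jU_j(v)$ in Chebyshev polynomials of the second kind. By orthogonality,

$$\sum_j|b_j|^2=\frac2\pi\int_{-1}^1|P(v/2)|^2\sqrt{1-v^2}\,dv\le\frac4\pi\left(\|h\|_{L^2[-1/2,1/2]}+2^{1-k}h_{\max}\right)^2.$$

For $|v|\le1/2$, put $\vartheta=\pi/2-\arcsin v$. Then $|\operatorname{Im}\vartheta|\le\arcsin|v|\le\frac32|v|$, so

$$|U_j(v)|=\frac{|\sin((j+1)\vartheta)|}{|1-v^2|^{1/2}}\le\frac2{\sqrt3}e^{3k|v|/2}.$$

Apply Cauchy–Schwarz at $v=2\zeta$, use $4/\sqrt{3\pi}\le3/2$, and add the Taylor remainder. ∎

## Appendix C. Building the hard instance

Fix an integer $w\ge200$, and set

$$a=w^{-2},\qquad\beta=w^{-3/2},\qquad D=\max\{T,w\}+1.$$

Let $e_0,\dots,e_{D-1}$ be the standard basis of $\mathbb R^D$. The chain quadratic is

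$$q(p)=\tfrac12\langle p,Qp\rangle=\frac a2\sum_{k=0}^{D-1}p_k^2+\frac1{32}\sum_{k=0}^{D-2}(p_k-p_{k+1})^2.$$

We have $aI\preceq Q\preceq\frac12I$, so $Q-Q^2\succeq\frac a2I$. Let $V=\{p:p_{D-1}=0\}$. The vector $p^*_k=w^{-1/2}(1-k/w)_+$ lies in $V$, and satisfies

$$\|p^*\|\le1,\qquad q(p^*)-\beta p_0^*\le\frac a2+\frac a{32}-a=-\frac{15a}{32}.\tag{5}$$

The drift between the two copies of the chain is described by a symmetric matrix $0\preceq K\preceq I$. Write $\|p\|_K^2=\langle p,Kp\rangle$. We call $K$ *feasible* if $n\beta\|e_0\|_K\le1$ and the quadratic form

$$\mathcal E_K(p,p')=\tfrac12\langle p'-p,(Q-Q^2)(p'-p)\rangle+2\langle Qp,K(I-Q)p'\rangle$$

is positive definite on $V\times V$.

**Proposition 1.** *Let $C_1=9C_0$. Suppose a $T$-query algorithm has error $\varepsilon\le a/(8C_1)$ and stability $\gamma$. For every feasible $K$ there is a vector $p\in\mathbb R^D$, supported on coordinates $0,\dots,T-1$, such that*

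$$\|p\|\le3,\qquad q(p)-\beta p_0\le-\frac a4,\qquad\|p\|_K\le C_1\gamma.\tag{6}$$

*Proof.* Run the algorithm on $F(3\,\cdot)/(9C_0)$ and multiply its output by $3$. This gives an algorithm $A$ for convex, $C_0$-Lipschitz, $C_0$-smooth losses whose empirical risk has a minimizer in the ball of radius $3$. Its error is at most $a/8$, and its stability is at most $C_1\gamma$. We write $A[F]$ for its output when the empirical risk is $F$.

**Step 1: Two chains in one function.** Define isometries from $\mathbb R^D$ into $\mathbb R^{2D}$ by

$$\Phi_\pm p=\left((I-K)^{1/2}p,\ \pm K^{1/2}p\right).$$

Let $R$ be the reflection that negates the second block. Then $R\Phi_+=\Phi_-$ and $\Phi_-^\top\Phi_+=I-2K$.

For $p,p'\in V$, consider the triples $(\Phi_+p',q(p'),\Phi_+Qp')$ and $(\Phi_-p,q(p),\Phi_-Qp)$. With these as $i$ and $j$, the left side of (4) is

$$q(p')-q(p)-\langle Qp,p'-p\rangle-\tfrac12\|Q(p'-p)\|^2+2\langle Qp,Kp'\rangle-2\langle Qp,KQp'\rangle=\mathcal E_K(p,p').\tag{7}$$

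The same identity holds with the signs exchanged.

To handle arbitrary queries, we flatten each term of the chain near zero, following Woodworth and Srebro (2016). For $0<\eta<\xi/2$, define

$$q_\eta(p)=a\sum_k\psi_\eta(p_k)+\frac1{16}\sum_k\psi_\eta(p_k-p_{k+1}),\qquad f_\pm(x)=q_\eta(\Phi_\pm^\top x),$$

and the tubes

$$\mathcal T_\pm=\{x\in\mathbb R^{2D}:\operatorname{dist}(x,\Phi_\pm V)\le\eta\}.$$

Consider the family consisting of $(0,0,0)$ and the triples $(x,f_\pm(x),\nabla f_\pm(x))$ with $x\in\mathcal T_\pm$ and $\|x\|\ge\xi$. We claim that for each $\xi$ it satisfies (4) once $\eta$ is small enough.

Each $f_\pm$ is convex and $1$-smooth, with value and gradient zero at the origin. So (4) holds for pairs of the same sign, and for pairs involving the origin.

For pairs of opposite signs, use $|\psi_\eta'(s)-s|\le\eta$ and $0\le s^2/2-\psi_\eta(s)\le\eta|s|$. If $x$ is within $\eta$ of $\Phi_\pm p$, with $p\in V$, these give

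$$f_\pm(x)=q(p)+O(\eta\|p\|+\eta^2),\qquad\nabla f_\pm(x)=\Phi_\pm Qp+O(\eta),$$

with constants depending only on $D$. Also $\|p\|\ge\xi/2>\eta$ whenever $\|x\|\ge\xi$. By (7) and feasibility, the left side of (4) is at least

$$c_K\left(\|p\|^2+\|p'\|^2\right)-O(\eta)\left(\|p\|+\|p'\|\right)$$

for some $c_K>0$ independent of $\eta$. Since $\|p\|,\|p'\|\ge\xi/2$, this is positive for small $\eta$, uniformly over all such pairs. The claim follows.

Lemma 1 now gives an $R$-invariant interpolant $f$. Put $g=\psi_\xi(\sqrt{2f})$. By Lemma 2, $g$ is convex, $2$-smooth and $R$-invariant. Moreover,

$$g\ \text{ and }\ \psi_\xi\left(\sqrt{2f_+}\right)\ \text{ have the same value and gradient at every point of }\mathcal T_+.\tag{8}$$

For $\|x\|\ge\xi$ this follows from interpolation. For $\|x\|<\xi$, both values and both gradients are zero.

**Step 2: The samples.** Take $d>2D$. Identify $\mathbb R^{2D}$ with the first $2D$ coordinates of $\mathbb R^d$, let $\Pi$ be the projection onto them, and extend $R$ by the identity. For $\|z\|\le2$, define

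$$\ell(x;z)=\chi(\|x\|)\left(g(\Pi x)-\langle z,x\rangle\right)+C_r\,r(\|x\|).$$

By Lemma 3, this loss is convex, $C_0$-Lipschitz and $C_0$-smooth.

Let $\bar z=\beta((I-K)^{1/2}e_0,0)$. The sample $S_\pm$ consists of $n-1$ copies of $\bar z$ and one copy of $\bar z\pm n\beta(0,K^{1/2}e_0)$. By feasibility, all these vectors have norm at most $2$. The loss is affine in $z$, so the empirical risks are

$$F_\pm=\ell(\cdot\,;\beta\Phi_\pm e_0),\qquad F_-=F_+\circ R.$$

Since $\beta<1/6$, we have $F_\pm(x)>0=F_\pm(0)$ whenever $\|x\|\ge3$. Both risks therefore have a minimizer in the ball of radius $3$. From (5), (8) and $q_\eta\le q$,

$$\min F_+\le F_+(\Phi_+p^*)\le-\frac{15a}{32}.\tag{9}$$

**Step 3: Each query reveals one direction.** Let $U$ be a uniformly random orthogonal matrix, and use the rotated loss $\ell(U^\top x;z)$. Extend $v_k=\Phi_+e_k$, for $k<D$, to an orthonormal basis $v_0,\dots,v_{2D-1}$ of $\mathbb R^{2D}$. Put $u_j=Uv_j$.

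We compare the run of $A$ on $F_+\circ U^\top$ with a simulated run that uses the same random seed. The simulation answers query $t$ using the function

$$\chi(\|x\|)\left[\psi_\xi\left(\sqrt{2q_{\eta,t}(p)}\right)-\beta p_0\right]+C_r\,r(\|x\|),\qquad p_k=\langle u_k,x\rangle.$$

Here $q_{\eta,t}$ keeps only those terms of $q_\eta$ that involve no coordinate beyond $p_{t-1}$. Let $x_1,\dots,x_T$ be the simulated queries, and let $x_{T+1}$ be the simulated output.

The point $x_t$ is determined by the seed and $u_0,\dots,u_{t-2}$. Conditionally on these, each $u_j$ with $j\ge t-1$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. So the conditional mean of $\langle u_j,x_t\rangle^2$ is at most $\|x_t\|^2/(d-T)$.

Set $\alpha=\eta/(32D)$. By Markov's inequality and a union bound, the event

$$|\langle u_j,x_t\rangle|\le\alpha\|x_t\|\qquad\text{for all }t\le T+1\text{ and }j\ge t-1\tag{10}$$

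fails with probability at most $2D(T+1)/(\alpha^2(d-T))$. We choose $d$ so that this is at most $\alpha$.

On the event (10), every simulated answer is correct. If $\|x_t\|\ge4$, both answers are those of $C_r\,r(\|x\|)$. Otherwise $|\langle u_j,x_t\rangle|\le\eta/(8D)$ for all $j\ge t-1$. Since $t-1\le D-1$, this places $\Pi U^\top x_t$ in $\mathcal T_+$. It also makes all terms omitted from $q_{\eta,t}$ vanish near the query. The answer is then correct by (8). By induction, the two runs coincide on (10).

**Step 4: The mean output.** Define

$$X_\pm=U^\top A[F_\pm\circ U^\top],\qquad Y=\chi(\|X_+\|)X_+,\qquad\bar y=\mathbb EY.$$

Always $\|Y\|\le4$. Step 3 therefore gives

$$|\langle v_j,\bar y\rangle|\le8\alpha\qquad(j\ge T),\tag{11}$$

and in particular $\Pi\bar y\in\mathcal T_+$.

We also have $F_+(Y)\le F_+(X_+)$. Indeed, either $Y=X_+$, or $F_+(X_+)>F_+(0)$ and $Y$ lies on the segment from $0$ to $X_+$. Jensen's inequality, the error guarantee and (9) give

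$$F_+(\bar y)\le-\frac{15a}{32}+\frac a8\le-\frac a4.$$

Hence $\|\bar y\|<3$. With $\bar p=\Phi_+^\top\Pi\bar y$, property (8) yields

$$\psi_\xi\left(\sqrt{2q_\eta(\bar p)}\right)-\beta\bar p_0\le-\frac a4.\tag{12}$$

Next we use stability. We have $F_-\circ U^\top=F_+\circ(UR)^\top$, and $UR$ has the same law as $U$. Thus $X_-$ has the same law as $RX_+$. For a unit vector $z$ in the second block,

$$\ell(x;z)-\ell(Rx;z)=-2\chi(\|x\|)\langle z,x\rangle.$$

Each loss differs from $F_\pm$ by a bounded function, so the error guarantee makes the expected losses finite. Averaging the stability guarantee over $U$ gives

$$2|\langle z,\bar y\rangle|\le C_1\gamma.\tag{13}$$

**Step 5: The limit.** Let $\xi\to0$, choosing $\eta$ and $d$ as above for each $\xi$. The vectors $\Pi\bar y$ lie in a fixed ball of $\mathbb R^{2D}$, so a subsequence converges. By (11), its limit is $\Phi_+p$ for some $p$ supported on $0,\dots,T-1$, with $\|p\|\le3$.

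Inequality (12) passes to the limit as $q(p)-\beta p_0\le-a/4$. The second block of $\Phi_+p$ is $K^{1/2}p$, so (13) gives $\|p\|_K\le C_1\gamma$. ∎

## Appendix D. Completing the lower bound

We now prove Theorem 2. Let $w=\lfloor(8C_1\varepsilon)^{-1/2}\rfloor$. If $w<200$, then $\varepsilon\ge c$ and both claims are immediate. Otherwise $w^2$ is within constant factors of $1/\varepsilon$, and Proposition 1 applies.

### D.1 Accuracy forces a peak

For $p\in\mathbb R^D$ and complex $\theta$, define

$$\hat p(\theta)=\sum_kp_k\cos\left((k+\tfrac12)\theta\right),\qquad\lambda(\theta)=a+\tfrac14\sin^2(\theta/2).$$

The cosine addition formula and orthogonality give

$$\widehat{Qp}=\lambda\hat p\quad(p\in V),\qquad\int_0^\pi\hat p\,\hat p'\,d\theta=\frac\pi2\langle p,p'\rangle.\tag{14}$$

Here and below, $\hat p'$ denotes the transform of the vector $p'$.

Let $p\in V$ satisfy (6). By (14), the middle inequality in (6) implies

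$$\int_0^\pi\left(\lambda\hat p^2-2\beta|\hat p|\right)d\theta\le-\frac{\pi a}4.$$

The integrand is at least $-\beta^2/\lambda\ge-4\pi^2\beta^2/\theta^2$. The range $\theta\ge200/w$ therefore contributes at least $-\pi^2a/50\ge-a/5$. It follows that $2\beta\int_0^{200/w}|\hat p|\,d\theta\ge a/2$, and so

$$|\hat p(\theta_0)|\ge\frac{\sqrt w}{800}\qquad\text{for some }\theta_0\in[0,200/w].\tag{15}$$

For small $s>0$, the matrix $K=sI$ is feasible, because

$$\mathcal E_{sI}(p,p')=\tfrac{1-s}2\|p'-p\|_{Q-Q^2}^2+\tfrac s2\|p'+p\|_{Q-Q^2}^2.$$

The vector supplied by Proposition 1 has at most $T$ nonzero coordinates, so $|\hat p(\theta_0)|\le3\sqrt T$. Together with (15), this gives $w\le CT$. This proves $1/\varepsilon\le CT^2$, and also shows that $D\le CT$.

### D.2 Choosing the drift

Set

$$N=\frac n{w^2},\qquad m=\log(e+N\gamma),\qquad\kappa=\min\left\{\frac D2,\ \frac15\log\frac N4\right\}.$$

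Since $D\le CT$, and $N$ is within constant factors of $n\varepsilon$, it remains to prove

$$w^2\le C\left(D+\frac{D^2}{\log(2+N)}\right)m.\tag{16}$$

If $\kappa<4m$, then either $D<8m$ or $\log(2+N)\le Cm$. In both cases (16) follows from $w\le D$.

We may therefore assume $\kappa\ge4m\ge4$. Then $1/\kappa\le C/D+C/\log(2+N)$, so it suffices to show

$$w^2\le CD^2m/\kappa.\tag{17}$$

This is immediate if $D/w>\kappa$, so we also assume $D/w\le\kappa$.

Let $\tau=\kappa/D\le1/2$, and change variables by writing $\tilde p(t)=\hat p(2\arctan t)$. This function is even and analytic on $|t|<1$. Since $|2\arctan t|\le3|t|$ for $|t|\le1/2$, Cauchy–Schwarz gives

$$|\tilde p(t)|\le\sqrt D\,e^{3\kappa}\|p\|\le\sqrt w\,e^{4\kappa}\|p\|\qquad(|t|\le\tau).\tag{18}$$

For $|\zeta|\le1$, let $t_\zeta$ be a square root of $i\tau^2\zeta$. By evenness, $\tilde p(t_\zeta)$ is a well-defined analytic function of $\zeta$. Write $\operatorname{sinc}u=\sin(u)/u$, and define $K$ by

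$$\langle p,Kp'\rangle=\frac{w^3}{n^2}\int_{-1/2}^{1/2}\operatorname{Re}\left(\tilde p(t_s)\overline{\tilde p'(t_s)}\right)\nu(s)\,ds,\qquad\nu(s)=\frac\kappa{\pi m}\operatorname{sinc}^2\left(\frac{\kappa s}m\right).$$

The density $\nu$ has total mass $1$ on $\mathbb R$. Under this choice, the drift responds to the chain with complex curvature. Rotating responses of this kind also underlie the heavy-ball cycles of Goujaud et al. (2023).

**Lemma 5.** *The matrix $K$ is feasible.*

*Proof.* If $\|p\|_K=0$, then $\tilde p$ vanishes on a segment, so $p=0$. Thus $K$ is positive definite. By (18),

$$\|K\|^{1/2}\le e^{4\kappa}/N\le1/4.$$

For real $s$ we have $|\tilde e_0(t_s)|=|1+i\tau^2s|^{-1/2}\le1$, which gives $n\beta\|e_0\|_K\le1$.

At $\theta=2\arctan t_s$, the multiplier in (14) is

$$\lambda=a+\frac v4,\qquad v=\frac{i\tau^2s}{1+i\tau^2s}.$$

Since $\operatorname{Re}v=|v|^2$ and $a\le1/4$,

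$$|\lambda|^2\le2a^2+\frac{|v|^2}8\le\frac12\operatorname{Re}\lambda.$$

In particular $|1-\lambda|\le1$. The number $\omega=\lambda(1-\bar\lambda)$ therefore satisfies

$$\operatorname{Re}\omega\ge\frac a2,\qquad|\omega|\le a+\tau^2\le a(1+\kappa^2)\le ae^\kappa,$$

where we used $w\le D$.

Let $p,p'\in V$ and $\Delta=p'-p$. By (14) and Cauchy–Schwarz,

$$
\begin{aligned}
\langle Qp,K(I-Q)p'\rangle
&=\frac{w^3}{n^2}\int_{-1/2}^{1/2}\operatorname{Re}\left(\omega\,\tilde p(t_s)\overline{\tilde p'(t_s)}\right)\nu(s)\,ds\\
&\ge\frac a2\|p\|_K^2-ae^\kappa\|p\|_K\|\Delta\|_K\\
&\ge\frac a4\|p\|_K^2-ae^{2\kappa}\|\Delta\|_K^2.
\end{aligned}
$$

The choice of $\kappa$ gives $e^{2\kappa}\|K\|\le e^{10\kappa}/N^2\le1/16$. Using $Q-Q^2\succeq\frac a2I$, we obtain

$$\mathcal E_K(p,p')\ge\frac a8\|\Delta\|^2+\frac a2\|p\|_K^2.$$

This is positive unless $p=p'=0$. ∎

### D.3 Stability forces the peak to be wide

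Let $p$ be given by Proposition 1 for this $K$, and put $\phi=\tilde p/\sqrt w$. The last inequality in (6) reads

$$\int_{-1/2}^{1/2}|\phi(t_s)|^2\nu(s)\,ds\le(C_1N\gamma)^2\le C_1^2e^{2m}.\tag{19}$$

We apply Lemma 4 twice. First take

$$h_1(\zeta)=\phi(t_\zeta)\operatorname{sinc}(\kappa\zeta/m).$$

By (18) and $|\operatorname{sinc}u|\le e^{|u|}$, we have $|h_1|\le3e^{5\kappa}$ on the unit disc. By (19),

$$\|h_1\|_{L^2[-1/2,1/2]}\le C_1e^m\sqrt{\pi m/\kappa}.$$

Use Lemma 4 with $k=\lceil10\kappa\rceil\le11\kappa$. For $|\zeta|\le m/\kappa\le1/4$, it gives

$$|h_1(\zeta)|\le5e^{33m}\left(C_1e^m\sqrt{11\pi m}+3\sqrt{11\kappa}\,e^{5\kappa}2^{-10\kappa}\right)\le e^{Cm}.$$

Since $|\operatorname{sinc}u|\ge1/2$ for $|u|\le1$, there is an absolute constant $C_2$ such that

$$|\phi(t)|\le e^{C_2m}\qquad\text{for }|t|\le\rho:=\tau\sqrt{\frac m\kappa}=\frac{\sqrt{\kappa m}}D.\tag{20}$$

Now take $h_2(\zeta)=\phi(\rho\zeta)$, which is bounded by $e^{C_2m}$ on the unit disc. The substitution $\theta=2\arctan t$ has $d\theta/dt\ge1$ on $[-1,1]$. So (14) and $\|p\|\le3$ give

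$$\|h_2\|_{L^2[-1/2,1/2]}^2\le\frac1{\rho w}\int_{-\pi}^\pi\hat p^2\,d\theta\le\frac{9\pi}{\rho w}.$$

By (15), the point $t^*=\tan(\theta_0/2)\in[0,200/w]$ satisfies $|\phi(t^*)|\ge1/800$. Choose $k=\lceil C_3m\rceil$, with the absolute constant $C_3$ large enough that, for every $m\ge1$,

$$5e\sqrt k\,2^{-k}e^{C_2m}\le\frac1{1600}.$$

If $\rho w\ge800k$, then $t^*/\rho\le1/(4k)$. Lemma 4 at $\zeta=t^*/\rho$ then gives

$$\frac1{800}\le5e\sqrt{\frac{9\pi k}{\rho w}}+\frac1{1600},$$

so $\rho w\le Ck$. If $\rho w<800k$, the same conclusion holds directly. Therefore

$$\frac{w\sqrt{\kappa m}}D=\rho w\le Cm.$$

Squaring gives (17), which completes the proof of Theorem 2. ∎

## Appendix E. Regularization reference proof

For comparison, we recall the standard argument used in Corollary 3; see also Bousquet and Elisseeff (2002) and Attia and Koren (2022). Let

$$G_S(x)=F_S(x)+\frac\varepsilon2\|x\|^2,$$

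with minimizer $x_S$. Then $\|x_S\|\le1$ and $\min G_S\le\min F_S+\varepsilon/2$. For neighboring samples, strong convexity gives $\|x_S-x_{S'}\|\le2/(n\varepsilon)$.

On an $L$-smooth, $\mu$-strongly convex function, $T$ steps of Nesterov's method have error at most $\frac{L+\mu}2\|x_0-x_*\|^2e^{-T\sqrt{\mu/L}}$ (Nesterov, 2004, Section 2.2). Starting from zero, we obtain

$$G_S(x_T)-\min G_S\le2e^{-T\sqrt{\varepsilon/2}}\le\frac1{2n^2\varepsilon}$$

for some $T\le C\log n/\sqrt\varepsilon$.

Since $n\ge\varepsilon^{-2}$, the right side is at most $\varepsilon/2$, so the error on $F_S$ is at most $\varepsilon$. Strong convexity also gives $\|x_T-x_S\|\le1/(n\varepsilon)$. The outputs on neighboring samples are therefore within $4/(n\varepsilon)$ of each other, which gives the required stability.
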